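# Limits of the disaggregated integer L-shaped method for the stochastic vehicle routing problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Under the detour-to-depot policy, the disaggregated integer L-shaped method is exact for independent Poisson demands, provided that the expected load of each route is at most the vehicle capacity $Q$. This paper determines what happens when expected loads up to $fQ$ are allowed. For metric costs, integer capacity and independent Poisson demands, the worst-case ratio between the true cost of an optimal solution of the master problem and the true optimum is exactly $2-1/\lceil f\rceil$. It therefore jumps from $1$ to $3/2$ as soon as $f$ exceeds $1$. For arbitrarily correlated demands and $f\le1$, the ratio is exactly $1+f/2$. Both lower bounds use a single vehicle and the master problem with all its path cuts. We also locate the load at which these cuts must lose their validity. For independent demands in $[0,1]$ and large $Q$, no choice of distributions keeps them valid for all customer locations beyond the expected load $Q+O(Q^{1/3})$. A distribution depending on $Q$ shows that the exponent $1/3$ is best possible.

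## 1 Introduction

In the vehicle routing problem with stochastic demands (VRPSD), routes are planned before demands are known. Under the detour-to-depot (DTD) policy, a vehicle that runs out of stock at a customer makes a round trip to the depot. This event is called a failure, and the expected cost of these trips is the recourse cost.

The disaggregated integer L-shaped (DL-shaped) method of Parada et al. (2022) represents the recourse by one variable per customer. Its path cuts charge each segment of a route at least the recourse that the segment would have as a route of its own. The cuts are justified by a monotonicity property, which Parada et al. establish for five families of independent demands. In each case, they assume that the expected load of a route is at most $Q$.

This assumption is a modeling convention, and recent work replaces $Q$ by $fQ$ for a load factor $f$ (Florio et al., 2020; Hoogendoorn and Spliet, 2025). Two questions follow. Could a better analysis, or other distributions, keep the cuts valid for some $f>1$? If the cuts are used when they are invalid, how poor can the resulting solution be?

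This paper makes three contributions. First, for independent demands in $[0,1]$, we show that the largest expected load up to which the cuts can be valid for all customer locations is $Q+\Theta(Q^{1/3})$. Second, for metric costs, integer capacity and independent Poisson demands, we prove that the worst-case ratio of the master problem is exactly

$$
2-\frac{1}{\lceil f\rceil}.
$$

The known exactness result is the case $f\le1$ of this formula. The upper bound holds for every integer capacity, and the matching instances have one vehicle and identically distributed demands. Third, for metric costs and any joint demand distribution, we prove the bound $\min\{1+f/2,\,2\}$, and we show that it is tight for $f\le1$.

Section 2 discusses earlier work, and Section 3 states the model. Section 4 proves the cube-root threshold. Section 5 determines the worst-case ratios, and Section 6 concludes.

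## 2 Related literature

The DL-shaped method refines the integer L-shaped method of Laporte and Louveaux (1993). Its monotonicity results build on Kreimer and Dror (1990). They showed, for several independent and identically distributed (i.i.d.) demand models, that the failure probability increases along a route until the expected load reaches the capacity. Parada et al. (2022) extended this to non-identical demands. They also gave a Poisson example with expected load $1.5Q$ in which monotonicity fails for a fixed direction of travel.

The closest work is that of Legault et al. (2025). They proved that the master problem is a valid reformulation for all fleet restrictions if and only if the recourse is superadditive under concatenation of paths. They also corrected the original validity proof and showed that the optimal restocking policy is always superadditive. Ota and Fukasawa (2025) characterized validity for a fixed fleet and showed that DTD path cuts can be invalid when demands are given by scenarios. These results decide whether the cuts are valid. To our knowledge, neither the loss caused by invalid cuts nor a load limit covering all bounded independent demands has been determined before.

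Two of our tools have precedents in approximation algorithms. Averaging over cyclic rotations of a tour is the idea of the cyclic heuristic of Bertsimas (1992). Here, the rotation point is drawn from the distribution of a failure location. Our decomposition of depot distances into layers is a form of summation by parts, which Zhao and Xiao (2026) also apply to failure counts.

## 3 Mathematical formulation

This section fixes the notation and identifies the cost that the master problem assigns to a route.

Let $N$ be the set of customers and $0$ the depot. The costs $c_{ij}\ge0$ are symmetric and satisfy the triangle inequality. Distinct nodes may share a location. Customer $i$ has a random demand $\xi_i\ge0$ with finite mean $\mu_i$. For a set or sequence $T$ of customers, $\xi(T)$ and $\mu(T)$ denote the corresponding sums.

A path $p$ is a sequence of distinct customers, and $c(p)$ is the length of the route $(0,p,0)$. The path is feasible if $\mu(p)\le fQ$. A solution partitions $N$ into feasible paths whose number belongs to a given set $M$.

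A vehicle that starts full and serves a quantity $s$ fails $\nu(s)=|\{l\in\mathbb Z_{\ge1}:lQ<s\}|$ times. Since $\nu(s)=\lceil s/Q\rceil-1$ for $s>0$ and $\nu(0)=0$,

$$
\nu(s)+\nu(s')\le\nu(s+s')\le\nu(s)+\nu(s')+1. \tag{1}
$$

For $p=(1,\dots,t)$, write $S_j=\xi_1+\dots+\xi_j$ and $S_0=0$. The recourse in this orientation is

$$
\mathcal Q^1(p)=\sum_{j=1}^t 2c_{0j}\,\mathbb E[\nu(S_j)-\nu(S_{j-1})].
$$

The recourse $\mathcal Q(p)$ is the smaller of the values for the two orientations. The true cost of the route is $C(p)=c(p)+\mathcal Q(p)$, and $z^*$ is the least true cost of a solution.

The master problem minimizes travel cost plus $\sum_{i\in N}\theta_i$ over all solutions, encoded by edge variables $x$, and all $\theta\ge0$. It contains the path cuts (P-Cuts)

$$
\sum_{i\in p}\theta_i\ge\mathcal Q(p)\bigl(x(p)-|p|+2\bigr)\qquad\text{for every feasible path }p, \tag{2}
$$

where $|p|$ counts the customers of $p$ and $x(p)$ sums the variables of its $|p|-1$ edges. We omit the set cuts of the method. When their coefficients are correct lower bounds, they are implied by (2) at integer points (Legault et al., 2025, proof of Theorem 1).

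**Definition 1.** A *block* of a path is a subsequence of consecutive customers, and a *splitting* is a partition of the path into blocks. Let $\widehat{\mathcal Q}(p)$ be the maximum of $\sum_h\mathcal Q(p_h)$ over all splittings $(p_h)$ of $p$, and let $\widehat C(p)=c(p)+\widehat{\mathcal Q}(p)$.

The next proof adapts the incremental assignment of Legault et al. (2025).

**Proposition 1.** *For a fixed solution, the least objective value in the master problem is the sum of $\widehat C(p)$ over its paths.*

*Proof.* Up to reversal, only blocks of the solution give a positive right-hand side in (2). Consider one of its paths $p=(1,\dots,t)$. Adding the cuts of a maximizing splitting gives $\sum_{i\in p}\theta_i\ge\widehat{\mathcal Q}(p)$.

Conversely, let $\theta_j=\widehat{\mathcal Q}(1,\dots,j)-\widehat{\mathcal Q}(1,\dots,j-1)$, where the empty path has value $0$. These values sum to $\widehat{\mathcal Q}(p)$. They are non-negative and satisfy every cut, because

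$$
\widehat{\mathcal Q}(1,\dots,b)\ge\widehat{\mathcal Q}(1,\dots,a-1)+\mathcal Q(a,\dots,b).\qquad\square
$$

We call the P-Cuts *valid on $p$* if $\widehat{\mathcal Q}(p)=\mathcal Q(p)$. Let $\hat z$ be the optimal value of the master problem, and let $z^{\rm DL}$ be the largest true cost among its optimal solutions. Then

$$
z^*\le z^{\rm DL}\le\hat z.
$$

Our upper bounds apply to $\hat z$. They therefore also cover implementations that generate only some of the cuts, provided that every accepted solution satisfies the cuts of its own routes. Our lower bounds concern the full master problem.

## 4 Monotonicity beyond the vehicle capacity

This section determines how far above $Q$ the expected load can go while the P-Cuts remain valid. Demands are independent and scaled to lie in $[0,1]$. All constants implicit in $O(\cdot)$ are absolute.

**Definition 2** (Parada et al., 2022). A set $S$ of customers satisfies the *monotonicity condition* if

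$$
\mathbb P\bigl(\xi(T)+\xi_a\le lQ<\xi(T)+\xi_a+\xi_b\bigr)\ge\mathbb P\bigl(\xi(T)\le lQ<\xi(T)+\xi_b\bigr)
$$

for all integers $l\ge1$, all distinct $a,b\in S$ and all $T\subseteq S\setminus\{a,b\}$.

Under this condition, removing predecessors of a customer cannot increase its expected number of failures. Traversing each block of a splitting in the better orientation of the whole path then shows that the P-Cuts are valid on every path in $S$, whatever the costs. For i.i.d. demands, the condition says that $n\mapsto\mathbb P(S_n>lQ)$ is convex on $\{0,\dots,|S|\}$ for each $l$.

A normal approximation suggests that convexity ends near load $Q$. The following construction postpones this by adding a tiny second component to a Bernoulli demand. This component matters only when the first one exactly fills the vehicle.

**Proposition 2.** *There is an absolute constant $\kappa_1>0$ with the following property. For every sufficiently large $Q$, there is a distribution on $[0,1]$, with mean at least $1/6$, such that every set $S$ of customers with i.i.d. demands of this distribution and $\mu(S)\le Q+\kappa_1Q^{1/3}$ satisfies the monotonicity condition.*

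*Proof.* Let $\varepsilon>0$ be a small absolute constant, and take $Q$ large in terms of $\varepsilon$. Put

$$
m=\lceil2Q\rceil,\qquad K=\lfloor\varepsilon m^{1/3}\rfloor,\qquad\delta=\frac{K^2}{2m},\qquad r=2m+2K-K^2 .
$$

Then $3m/2<r<2m$. We first work with capacity $Q'=m+r/(8m)$ and demands $U+V/(8m)$, where $U\sim\text{Bern}(1/2)$ and $V\sim\text{Bern}(1-\delta)$ are independent. Let $U_n$ and $V_n$ be the sums of $n$ copies. We prove convexity on $0\le n\le2m+K$.

We use the identities

$$
\mathbb P(U_{n+1}>j)-\mathbb P(U_n>j)=\tfrac12\mathbb P(U_n=j),\qquad
\frac{\mathbb P(U_n=j)}{\mathbb P(U_{n-1}=j)}=\frac{n}{2(n-j)}\quad(n>j). \tag{3}
$$

In particular, $\mathbb P(U_n=j)$ is non-decreasing for $n\le2j$.

For $l\ge3$, the event $S_n>lQ'$ is impossible. For $l=2$, it equals $\{U_n>2m\}$, because $V_n<2r<4m$. Convexity then follows from (3).

For $l=1$, let $a_n=\mathbb P(U_n=m)$, $b_n=\mathbb P(U_n=m-1)$, $F_n=\mathbb P(V_n>r)$ and $e_n=F_n-F_{n-1}$. Then

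$$
g_n:=\mathbb P(S_n>Q')=\mathbb P(U_n>m)+a_nF_n .
$$

By (3),

$$
g_{n+1}-2g_n+g_{n-1}=R_n+a_{n+1}e_{n+1}-a_{n-1}e_n, \tag{4}
$$

where $2R_n=(1-F_n)(a_n-a_{n-1})+F_n(b_n-b_{n-1})$.

The sequence $e_n$ is the distribution of the time $\tau$ of the $(r+1)$-th success among the copies of $V$. It vanishes for $n\le r$, and $e_{n+1}/e_n=n\delta/(n-r)$ for $n>r$. This ratio decreases with $n$ and is at least $K^2/(K^2-K)$ at $n=2m+K$. Hence

$$
e_{n+1}\ge(1+1/K)\,e_n\qquad(n\le2m+K). \tag{5}
$$

For $n\le2m-2$, we have $R_n\ge0$ and $a_{n+1}\ge a_{n-1}$, so (4) is non-negative.

It remains to treat $2m-1\le n<2m+K$. The mean of $\tau$ is $(r+1)/(1-\delta)\in[2m,2m+3K]$, and its variance is $(r+1)\delta/(1-\delta)^2\le2K^2$. By Chebyshev's inequality, the window $|n-2m|\le5K$ has probability at least $1/2$. Within this window, $e_{n+1}/e_n=1+O(1/K)$, so all its values $e_n$ are within a constant factor of one another. Thus $e_n\ge c_1/K$ throughout the window, for an absolute $c_1>0$.

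In the remaining range, $b_n\le a_n$, and the ratios in (3) equal $1+O(K/m)$ for $j\in\{m-1,m\}$. Hence $|R_n|=O(K/m)\,a_n$. By (5), and since $K^2/m$ is small,

$$
a_{n+1}e_{n+1}-a_{n-1}e_n\ge a_ne_n\bigl(1/K-O(K/m)\bigr)\ge\frac{c_1a_n}{2K^2}.
$$

As $K^3\le\varepsilon^3m$, expression (4) is non-negative when $\varepsilon$ is small enough.

Each demand has mean at least $1/2$, so a set with expected load at most $Q'+K/4$ has at most $2m+K$ customers. Finally, multiply the demands and the capacity by $Q/Q'\in[1/3,1/2]$. The demands then lie in $[0,1]$, and the condition holds up to load $Q+K/12$. We may take $\kappa_1=\varepsilon/12$. $\square$

No distributions do better, apart from the constant. This remains true if the demands are not identically distributed and if only validity of the cuts is required.

**Proposition 3.** *There is an absolute constant $\kappa_2$ such that the following holds for every sufficiently large $Q$. Let the demands be independent with values in $[0,1]$, and let $\mu(N)\ge Q+\kappa_2Q^{1/3}$. Then the customers can be placed on a line so that some path $p$ with $\mu(p)\le Q+\kappa_2Q^{1/3}$ has a block $p'$ with $\mathcal Q(p')>\mathcal Q(p)$. In particular, the P-Cuts are not valid on $p$.*

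*Proof.* Let $\kappa$ be a large absolute constant, and take $Q$ large in terms of $\kappa$. Put $K=\kappa Q^{1/3}$ and $\kappa_2=4\kappa$. Since $\mu_i\le1$, we can choose disjoint sets $A,B_1,B_2,H$ with

$$
\mu(A),\ \mu(B_1),\ \mu(B_2)\in[2K,2K+1],\qquad\mu(H)\in[Q-3K,\,Q-3K+1].
$$

Place $B_1\cup B_2$ at distance $1/2$ from the depot and all other customers at the depot. Let $p=(A,B_1,H,B_2)$ and $p'=(B_1,H,B_2)$.

Write $g(T)=\mathbb P(\xi(T)>Q)$, and denote unions by juxtaposition. Considering both orientations of $p'$ and the given orientation of $p$, we obtain

$$
\begin{aligned}
\mathcal Q(p')&\ge g(B_1HB_2)-\max\{g(B_1H),\,g(HB_2)\},\\
\mathcal Q(p)&\le g(AB_1HB_2)-g(AB_1H)+O(1/Q).
\end{aligned} \tag{6}
$$

The error term bounds $\mathbb E\,\nu(\xi(AB_1))+\sum_{l\ge2}\mathbb P(\xi(p)>lQ)$. It follows from Chebyshev's inequality, since each demand has variance at most its mean.

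In order of appearance, the five sets evaluated in (6) have expected loads $Q+jK+O(1)$ with $j=1,-1,-1,3,1$. Their variances lie in $[\sigma^2,\sigma^2+6K+3]$, where $\sigma^2=\operatorname{Var}\xi(H)\le Q$.

Suppose first that $\sigma\le K/10$. Chebyshev's inequality gives $g\le1/40$ for $j=-1$ and $g\ge39/40$ for $j>0$. Then (6) proves the claim.

Otherwise, $\zeta=K/\sigma<10$. Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. By the Berry–Esseen theorem (Feller, 1971, Section XVI.5), the distribution function of a standardized sum of independent variables differs from $\Phi$ by at most

$$
6\sum_i\mathbb E|\xi_i-\mu_i|^3\Big/\Bigl(\sum_i\operatorname{Var}\xi_i\Bigr)^{3/2}.
$$

For our five sets, this is at most $6/\sigma$, because $|\xi_i-\mu_i|\le1$. Moreover,

$$
\frac{jK+O(1)}{\sqrt{\sigma^2+O(K)}}=j\zeta+O(1/\sigma)+O(K^2/\sigma^3)=j\zeta+O(1/\sigma).
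$$

It follows that

$$
\begin{aligned}
\mathcal Q(p')-\mathcal Q(p)&\ge[\Phi(\zeta)-\Phi(-\zeta)]-[\Phi(3\zeta)-\Phi(\zeta)]-O(1/\sigma)\\
&\ge\zeta\,[\varphi(\zeta)-\varphi(2\zeta)]-O(1/\sigma).
\end{aligned}
$$

On $(0,10]$, the first term is at least $c_2\zeta^3$ for an absolute $c_2>0$. Since $\zeta^3=\kappa^3Q/\sigma^3\ge\kappa^3/\sigma$, the difference is positive when $\kappa$ is large enough. $\square$

Thus, for independent demands in $[0,1]$, the largest load factor for which any validity theorem can hold regardless of the locations is $1+\Theta(Q^{-2/3})$.

## 5 Worst-case ratio of the disaggregated integer L-shaped method

This section measures the loss caused by invalid cuts. Section 5.1 reduces the question to counting failures in intervals of a route. Sections 5.2 to 5.4 give upper bounds under increasingly specific assumptions, and Section 5.5 gives matching instances.

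Reordering the customers of a route preserves feasibility and the number of routes. To prove $\hat z\le\rho z^*$, it is therefore enough to find, for each feasible path $p$, a reordering $p'$ with $\widehat C(p')\le\rho\,C(p)$.

### 5.1 Failures in an interval

Fix $p=(1,\dots,t)$. For an interval $I=\{a,\dots,b\}$, let $Y(I)=\nu(S_b)-\nu(S_{a-1})$ be the number of failures in $I$, and let $y(I)=\mathbb E\,Y(I)$.

**Proposition 4.** *(i) Split $p$ in any way, and traverse each block from left to right with a full vehicle. The total number $X(I)$ of failures in $I$ satisfies*

$$
X(I)\le1+\nu(\xi(I))\le1+Y(I)\qquad\text{and}\qquad X(I)\le\nu(S_b).
$$

*(ii) There are weights $w_I\ge0$ on the intervals such that $\sum_{I\ni j}w_I=2c_{0j}$ for every $j$ and $\sum_Iw_I\le c(p)$.*

*Proof.* (i) By (1), the first block that meets $I$ contributes at most $1+\nu(s)$, where $s$ is its demand within $I$. Every later block that meets $I$ starts there and contributes $\nu$ of its demand within $I$. Summing with (1) gives $X(I)\le1+\nu(\xi(I))$, and (1) also gives $\nu(\xi(I))\le Y(I)$. For the interval $\{1,\dots,b\}$, the first block also starts inside the interval, so the additional $1$ disappears. This gives the last inequality.

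(ii) Let $w_I$ be twice the measure of the set of $s\ge0$ for which $I$ is a maximal interval of $\{j:c_{0j}>s\}$. The first property is immediate. Put $d_j=c_{0j}$ and $d_0=d_{t+1}=0$. Counting the two ends of each maximal interval gives $\sum_Iw_I=\sum_{j=0}^t|d_{j+1}-d_j|$. This is at most $c(p)$ by the triangle inequality. $\square$

In Sections 5.2 to 5.4, $p$ is taken in its better orientation, so that

$$
\mathcal Q(p)=\sum_Iw_I\,y(I). \tag{7}
$$

### 5.2 Arbitrary demands

The first bound averages the two orientations of each block. It does not require independence.

**Proposition 5.** *For any joint demand distribution,*

$$
\widehat{\mathcal Q}(p)\le\mathcal Q(p)+\frac\gamma2\,c(p),\qquad\text{where}\quad\gamma=\max_{0\le j<t}\bigl[\mathbb P(S_j>Q)+\mathbb P(S_t-S_j>Q)\bigr].
$$

*Consequently, $\hat z\le\min\{1+f/2,\,2\}\,z^*$.*

*Proof.* Fix a splitting that attains $\widehat{\mathcal Q}(p)$. Let $X(I)$ and $X'(I)$ count the failures in $I$ when all its blocks are traversed forward and backward, respectively. By Proposition 4(i), applied to $p$ and to its reverse, both are at most $1+Y(I)$.

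If $S_{a-1}\le Q$, then $X(I)\le\nu(S_b)=Y(I)$. If $S_t-S_{a-1}\le Q$, then $X'(I)\le\nu(S_t-S_{a-1})=0$. Thus $\mathbb E[X(I)+X'(I)]\le2y(I)+\gamma$.

The recourse of a block is at most the average over its two orientations, so

$$
\widehat{\mathcal Q}(p)\le\sum_Iw_I\bigl(y(I)+\gamma/2\bigr)\le\mathcal Q(p)+\frac\gamma2\,c(p).
$$

Finally, $\gamma\le2$, and Markov's inequality gives $\gamma\le\mu(p)/Q\le f$ for feasible paths. $\square$

### 5.3 Independent demands

With independent demands, we can restart the route just after a customer at which it is likely to fail. The additional travel is paid for by the true recourse. In return, the part of the route that now comes first is protected against overcharging.

**Proposition 6.** *Let the demands be independent, and let $k\ge2$ be an integer. Every path $p$ has a reordering $p'$ with*

$$
\widehat C(p')\le\Bigl(2-\frac{\mathbb P(\xi(p)\le kQ)}{k}\Bigr)C(p).
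$$

*Proof.* Let $p^j=(j+1,\dots,t,1,\dots,j)$ for $1\le j<t$, and let $p^0=p^t=p^\infty=p$. The triangle inequality gives $c(p^j)\le c(p)+2c_{0j}$ for $1\le j\le t$.

For each $j$, fix a splitting that attains $\widehat{\mathcal Q}(p^j)$. For an interval $I$ of the original path, let $v_j(I)$ be the expected number of failures at customers of $I$ when these blocks are traversed forward. The numbers $v_j(I)$ are deterministic, and $\widehat{\mathcal Q}(p^j)\le\sum_Iw_Iv_j(I)$.

Let $J_0=0$. For $l\ge1$, let $J_l=\min\{j:S_j>lQ\}$ be the location of the $l$-th failure on $p$, with $J_l=\infty$ if there is none. Define

$$
v(I)=\frac1k\sum_{l=0}^{k-1}\mathbb E\,v_{J_l}(I),\qquad y^-(I)=\sum_{l=1}^{k-1}\mathbb P(J_l\in I)\le y(I).
$$

Draw $l$ uniformly from $\{0,\dots,k-1\}$, and then draw $j$ from the distribution of $J_l$. Some rotation $p'=p^j$ is no worse than the average, so

$$
\widehat C(p')\le c(p)+\sum_Iw_I\Bigl(v(I)+\frac{y^-(I)}k\Bigr). \tag{8}
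$$

We claim that, for $I=\{a,\dots,b\}$,

$$
\mathbb E\,v_{J_l}(I)\le1+y(I)-\mathbb P(\nu(S_{a-1})=l). \tag{9}
$$

First consider $j<a$. Proposition 4(i), applied to $p^j$, gives $v_j(I)\le\mathbb E\,Z_j$, where

$$
Z_j=\min\{1+\nu(\xi(I)),\ \nu(S_b-S_j)\}.
$$

The variable $Z_j$ depends only on $\xi_{j+1},\dots,\xi_b$, so it is independent of the event $\{J_l=j\}$. On this event, (1) gives $\nu(S_b-S_j)\le\nu(S_b)-l$. The right-hand side equals $Y(I)$ when $\nu(S_{a-1})=l$, and $Z_j\le 1+Y(I)$ always holds. Therefore

$$
\mathbb P(J_l=j)\,v_j(I)\le\mathbb E\Bigl[\bigl(1+Y(I)-\mathbf 1_{\{\nu(S_{a-1})=l\}}\bigr)\mathbf 1_{\{J_l=j\}}\Bigr]. \tag{10}
$$

Next consider $j\ge a$, where we show that $v_j(I)\le1+\mathbb E\,\nu(\xi(I))$. For $j\ge b$, the set $I$ is an interval of $p^j$, and Proposition 4(i) applies. For $a\le j<b$, the part $\{j+1,\dots,b\}$ begins $p^j$ and has at most $\nu(S_b-S_j)$ failures. The part $\{a,\dots,j\}$ has at most $1+\nu(S_j-S_{a-1})$ failures, and (1) combines the two bounds.

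The event $\{J_l\ge a\}=\{\nu(S_{a-1})<l\}$ is independent of $\xi(I)$. The values $j\ge a$ thus contribute at most $\mathbb E[(1+Y(I))\mathbf 1_{\{J_l\ge a\}}]$. Adding (10) for all $j<a$ proves (9).

Averaging (9) over $l$ gives

$$
v(I)\le1-\frac1k+y(I)+\frac{q(I)}k,\qquad\text{where }q(I)=\mathbb P(S_{a-1}>kQ). \tag{11}
$$

Since $q(I)\le\mathbb P(\xi(p)>kQ)$, relations (7), (8) and (11) yield

$$
\widehat C(p')\le\Bigl(2-\frac{\mathbb P(\xi(p)\le kQ)}k\Bigr)c(p)+\Bigl(1+\frac1k\Bigr)\mathcal Q(p).
$$

The result follows because $1+1/k\le2-1/k$. $\square$

### 5.4 Poisson demands

A Poisson load with mean $kQ$ exceeds $kQ$ with probability close to $1/2$ when $Q$ is large. Proposition 6 alone therefore does not give $2-1/k$. To remove the error term, we show that each interval either has enough true failures to absorb it or has too little demand to be overcharged much.

**Proposition 7.** *If the demands are independent Poisson variables and $Q$ is a positive integer, then $\hat z\le(2-1/\lceil f\rceil)\,z^*$.*

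*Proof.* Let $k=\lceil f\rceil$, and let $p$ be feasible, so that $\mu(p)\le kQ$. Define

$$
\psi_n(s)=\frac{e^{-s}s^n}{n!},\qquad G_n(s)=\mathbb P(\text{Poisson}(s)>n)=\int_0^s\psi_n,\qquad u(s)=\sum_{l\ge1}\psi_{lQ}(s).
$$

A customer $i$ whose predecessors have expected load $s$ has $\int_s^{s+\mu_i}u$ expected failures.

*Case 1: $k=1$ or $Q=1$.* Each $\psi_{lQ}$ is non-decreasing on $[0,Q]$, as observed by Parada et al. (2022). For $Q=1$, we have $u(s)=1-e^{-s}$. In both situations, $u$ is non-decreasing on $[0,\mu(p)]$. Splitting $p$ cannot increase the expected number of failures at any customer, so $\widehat C(p)=C(p)$.

*Case 2: $k=2$.* For $0\le\omega\le Q$, we have $\psi_Q(Q-\omega)\le\psi_Q(Q+\omega)$, since $\ln\frac{1+s}{1-s}\ge2s$ on $[0,1)$. Integrating gives $G_Q(Q-\omega)\le1-G_Q(Q+\omega)$. Hence $G_Q(s)+G_Q(2Q-s)\le1$ for all $s\in[0,2Q]$. Proposition 5 then applies with $\gamma\le1$ and gives $\widehat C(p)\le\frac32C(p)$.

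*Case 3: $k\ge3$ and $Q\ge2$.* We first show that

$$
u(s)\le\frac{3}{4\sqrt Q}\qquad\text{for all }s\ge0. \tag{12}
$$

As $u$ is non-decreasing on $[0,Q]$, we may assume $s\ge Q$. The value $u(s)$ is at most the probability that a Poisson variable with mean $s$ is divisible by $Q$. Expanding this probability over the $Q$-th roots of unity, and using $1-\cos\omega\ge2\omega^2/\pi^2$ on $[-\pi,\pi]$, gives

$$
u(s)\le\frac1Q\sum_{-Q/2<h\le Q/2}e^{-s(1-\cos(2\pi h/Q))}\le\frac1Q\sum_{h\in\mathbb Z}e^{-8h^2/Q}=\sqrt{\frac{\pi}{8Q}}\sum_{h\in\mathbb Z}e^{-\pi^2Qh^2/8}.
$$

The equality is the Poisson summation formula. For $Q\ge2$, the last sum is less than $1.18$, and $\sqrt{\pi/8}<0.63$. This proves (12).

By (7) and (8), it is enough to prove that every interval $I=\{a,\dots,b\}$ satisfies

$$
v(I)+\frac{y^-(I)}k\le1-\frac1k+\Bigl(2-\frac1k\Bigr)y(I). \tag{13}
$$

Put $n=kQ$, $\alpha=\mathbb E\,S_{a-1}$ and $\beta=\mathbb E\,S_b\le n$. Then $q(I)=G_n(\alpha)$. Let $r(I)=\mathbb P(J_k\in I)=G_n(\beta)-G_n(\alpha)$, and note that $y^-(I)+r(I)\le y(I)$.

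If $q(I)\le(k-1)\,r(I)$, then $q(I)+y^-(I)\le(k-1)\,y(I)$, and (13) follows from (11).

Otherwise, $\alpha>0$ and $G_n(\beta)/G_n(\alpha)<k/(k-1)$. For $0<s\le n$,

$$
\frac{G_n(s)}{G_n'(s)}=\int_0^se^{\omega}\Bigl(1-\frac\omega s\Bigr)^nd\omega\le\int_0^se^{\omega}\Bigl(1-\frac\omega n\Bigr)^nd\omega\le\int_0^\infty e^{-\omega^2/(2n)}d\omega=\sqrt{\frac{\pi n}2}.
$$

Integrating $G_n'/G_n$ over $[\alpha,\beta]$ therefore gives

$$
\beta-\alpha\le\sqrt{\frac{\pi kQ}2}\,\ln\frac k{k-1}\le\sqrt{\frac{3\pi Q}2}\,\ln\frac32<0.881\sqrt Q .
$$

The second inequality holds because $\sqrt k\,\ln\frac k{k-1}=\sum_{h\ge1}k^{1/2-h}/h$ decreases with $k$.

By (12), the customers of $I$ have at most $0.881\cdot\frac34<\frac23$ expected failures in total, under any ordering and any splitting. Thus $v(I)\le1-1/k$, and (13) holds again. $\square$

### 5.5 Tight instances

We now construct instances whose deterministic versions give every ordering of the customers the same recourse charge in the master problem. It then selects the shortest route, although a slightly longer one has almost no true recourse cost.

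**Proposition 8.** *Let $f>1$, $k=\lceil f\rceil$ and $\varepsilon>0$. There is a single-vehicle instance, with integer capacity and i.i.d. Poisson demands, in which every optimal solution of the master problem has true cost at least $(2-1/k-\varepsilon)\,z^*$.*

*Proof.* Choose an integer $h\ge k$ with $k-1+k/h\le f$. There are $n=(k-1)h+k$ customers, divided into groups of sizes

$$
|A_0|=k-1,\qquad|A_1|=h,\qquad|A_i|=h-1\ \ (1<i<k),\qquad|A_k|=k-1 .
$$

Take a star with $k$ rays of length $1$. The depot and $A_0$ lie at its center, and $A_i$ lies at the end of ray $i$ for $i\ge1$. Let $c^0$ be the resulting distance. Fix an ordering $p^{\rm bad}=(A_0,A_1,\dots,A_k)$.

For distinct nodes, let $\delta_{ij}=1$ if one of them is the depot or if they are consecutive in $p^{\rm bad}$, and let $\delta_{ij}=2$ otherwise. This is a metric. Set $c=c^0+\eta\delta$ for a small $\eta>0$.

Every route through all customers has $c^0$-length at least $2k$ and $\delta$-length at least $n+1$. Up to reversal, only $p^{\rm bad}$ attains both bounds, so it is the unique shortest route. A failure costs $2\eta$ in $A_0$ and $2(1+\eta)$ elsewhere.

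*Unit demands.* First let every demand equal $1$, and let $Q=h+1/(2k)$. Then $n\le fQ$. A path fails at those of the positions $h+1,2h+1,\dots,(k-1)h+1$ that it contains.

Take any ordering $p$ of all customers. For $s=1,\dots,k$, consider its block of $(k-1)h+1$ customers that starts at position $s$. In either orientation, this block fails $k-1$ times, always at positions of $p$ congruent to $s$ modulo $h$. The $k$ residues are distinct and $|A_0|=k-1$, so one of them contains no customer of $A_0$. The corresponding block has recourse $2(k-1)(1+\eta)$. By (1), no splitting has more than $\nu(n)=k-1$ failures. Therefore

$$
\widehat{\mathcal Q}(p)=2(k-1)(1+\eta)\qquad\text{for every ordering }p. \tag{14}
$$

By Proposition 1, $p^{\rm bad}$ is the unique optimal route of the master problem. Its failures occur at the positions $lh+1$ in one orientation and $n-lh$ in the other, for $1\le l\le k-1$. All these positions are at least $k$, so they lie outside $A_0$. Thus $C(p^{\rm bad})\ge4k-2$.

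Now let $p^{\rm good}$ visit $A_1,\dots,A_k$ in order, with one customer of $A_0$ between successive groups. The customers of $A_0$ occupy exactly the failure positions, so

$$
C(p^{\rm good})\le2k+2\eta(n+k).
$$

Fix $\eta$ so small that $C(p^{\rm bad})/C(p^{\rm good})>2-1/k-\varepsilon$.

*Poisson demands.* Give each customer an independent Poisson demand with mean $\lambda$, a multiple of $2k$, and set $Q=\lambda(h+1/(2k))$. This capacity is an integer, and all orderings remain feasible.

None of $\lambda,2\lambda,\dots,n\lambda$ is a multiple of $Q$. As $\lambda\to\infty$, the law of large numbers shows that each $\nu(S_j)$ converges in probability to its value under unit demands. The expectations also converge, because $\nu(S_j)\le S_j/Q$ has bounded second moment.

Hence $C(p)$ and $\widehat C(p)$ converge for each of the finitely many orderings. For large $\lambda$, the route $p^{\rm bad}$ remains the unique optimum of the master problem, and the strict inequality for the ratio persists. $\square$

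The last proposition combines the upper and lower bounds. The suprema are over feasible instances with metric costs, any fleet restriction $M$, and $z^*>0$.

**Proposition 9.** *(i) For independent Poisson demands, integer capacity and every $f>0$,*

$$
\sup\frac{z^{\rm DL}}{z^*}=\sup\frac{\hat z}{z^*}=2-\frac1{\lceil f\rceil}.
$$

*(ii) For arbitrary joint demand distributions and $0<f\le1$, both suprema equal $1+f/2$.*

*In both cases, the suprema are unchanged if only single-vehicle instances are considered.*

*Proof.* Part (i) follows from Propositions 7 and 8 and from $z^*\le z^{\rm DL}\le\hat z$.

For part (ii), Proposition 5 gives the upper bound. For the lower bound, take the costs and capacity of the unit-demand construction with $k=2$ and any $h\ge2$. Let all demands equal $1$ with probability $q_0=fQ/n<1$, and let them all equal $0$ otherwise. The expected load is $fQ$, and every recourse value is multiplied by $q_0$.

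By (14), $p^{\rm bad}$ is still the unique optimum of the master problem. Its true cost is at least $4+2q_0$, while $z^*\le4+2\eta(n+2)$. Let $h\to\infty$ with $\eta=h^{-2}$. Then $q_0\to f$, and the ratio of these bounds tends to $1+f/2$. $\square$

## 6 Conclusion

The load assumption of Parada et al. (2022) leaves little room for improvement under the DTD policy. For independent demands in $[0,1]$, validity of the P-Cuts for all locations can be extended by an additional load of order $Q^{1/3}$ at best. For independent Poisson demands, metric costs and integer capacity, any fixed load factor above $1$ admits instances on which the master problem loses a factor arbitrarily close to $3/2$. The exact worst case is $2-1/\lceil f\rceil$.

Three questions remain open. Our tight instances fix the number of vehicles, and the ratio may be smaller for an unlimited fleet. For general independent demands and $f=1$, Proposition 5 gives the bound $3/2$, but our matching example uses correlation. Finally, Proposition 3 produces an overcharged route, and a larger excess load may be needed before an optimal solution is lost.

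## References

Bertsimas, D. J. (1992). A vehicle routing problem with stochastic demand. *Operations Research*, 40(3):574–585.

Feller, W. (1971). *An Introduction to Probability Theory and Its Applications*, volume II, second edition. Wiley.

Florio, A. M., Hartl, R. F., and Minner, S. (2020). New exact algorithm for the vehicle routing problem with stochastic demands. *Transportation Science*, 54(4):1073–1090.

Hoogendoorn, Y. N. and Spliet, R. (2025). An evaluation of common modeling choices for the vehicle routing problem with stochastic demands. *European Journal of Operational Research*, 321(1).

Kreimer, J. and Dror, M. (1990). The monotonicity of the threshold detection probability in a stochastic accumulation process. *Computers & Operations Research*, 17(1):63–71.

Laporte, G. and Louveaux, F. V. (1993). The integer L-shaped method for stochastic integer programs with complete recourse. *Operations Research Letters*, 13(3):133–142.

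Legault, R., Jodiawan, P., Côté, J.-F., and Coelho, L. C. (2025). Superadditivity-based valid inequalities and asymptotic bounds for the vehicle routing problem with stochastic demands. arXiv:2508.05877.

Ota, M. J. and Fukasawa, R. (2025). On vehicle routing problems with stochastic demands: Generic disaggregated integer L-shaped formulations. arXiv:2510.04043.

Parada, L., Legault, R., Côté, J.-F., and Gendreau, M. (2022). The disaggregated integer L-shaped method for the stochastic vehicle routing problem. arXiv:2212.06962.

Zhao, J. and Xiao, M. (2026). Tight approximations for fixed-order vehicle routing with stochastic demands. arXiv:2610.16802.
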